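# Which Optimal Recovery Problems Have a Statistical Counterpart?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho showed that estimating a linear functional over a convex set in Gaussian noise is about as hard as recovering it from data with errors bounded in Euclidean norm. We ask which other norms have such a random counterpart. Any noise distribution on $\mathbf R^n$ is allowed; no moments, independence or density are assumed. If its minimax errors among all estimates are comparable to the recovery errors in every convex problem, then the norm is equivalent to a Euclidean norm, with a constant that does not depend on $n$.

For confidence statements at a fixed level above one half, a random noise that is always at least as hard as the deterministic one is sometimes harder by a constant times the Banach–Mazur distance to Euclidean space. Gaussian noise attains this order. The bound weakens only logarithmically as the error probability tends to zero, and this dependence is sharp up to an iterated logarithm. The proof uses a dimension-free uncertainty principle.

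**Key Words and Phrases.** Optimal Recovery. Confidence Statements for Linear Functionals. Stable Noise. Hardest 1-dimensional Subproblems. Banach–Mazur Distance.

## 1 Introduction

Let the data be

$$y=Kx+z\in\mathbf R^n, \tag{1}$$

where $K$ is linear and $x$ lies in a known convex set $X$. The aim is to estimate a linear functional $L(x)$. In *optimal recovery* an opponent picks $z$ subject to $\|z\|\le\epsilon$. In *statistical estimation* $z$ is random, with a known distribution.

Donoho (1989) proved that the Euclidean norm and Gaussian noise give nearly the same minimax errors, whatever $X$, $K$ and $L$ may be. In his section 13.4 he pairs the $l_p$ norms, $p\ge2$, with white stable noise of the conjugate index, and singles out the supremum norm and Cauchy noise.

That pairing is sound for affine estimates, but it fails for nonlinear ones. An average of $n$ Cauchy observations is no better than one observation, while their median has error of order $n^{-1/2}$. Could some other noise, perhaps with dependent coordinates, imitate the supremum norm against all estimates? Which norms can be imitated at all?

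Theorem 1 answers this. Write $E^*$ for the minimax recovery error at $\epsilon=1$, and $C_N^*$ for the minimax half-length of a $1-\alpha$ confidence interval, $\alpha<1/2$. Let $d$ be the Banach–Mazur distance from the norm to Euclidean space. If $E^*\le C_N^*\le\lambda E^*$ in every convex problem, then

$$\lambda\ \ge\ \frac{d}{M\log(1/\alpha)}$$

with $M$ an absolute constant. At the 95% level a Gaussian noise achieves $\lambda=1.2\,d$. Thus, at a fixed level and up to a constant, Gaussian noise is the best imitation of *every* norm. For the supremum norm the unavoidable discrepancy is of order $\sqrt n$.

Corollary 1 shows that the advantage of the median in the Cauchy example is a general consequence of non-Euclidean geometry. Corollary 2 concerns any noise with a density for which the method of hardest 1-dimensional subproblems works; its confidence lengths must be comparable to those of a Gaussian noise. Theorem 3 shows that the logarithm is nearly sharp. Theorem 4 gives a two-point version for experiments that are not additive.

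Work since 1989 has extended the positive theory to other families of distributions (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Foucart and Paouris (2023) treat log-concave noise under a different performance measure. The closest converse results we know are in differential privacy. Edmonds, Nikolov and Ullman (2020) and Nikolov and Tang (2024) show that Gaussian noise is essentially optimal among additive or unbiased mechanisms, when error is measured through second moments. There the covariance matrix supplies the Euclidean structure. This is unavailable for stable noise, and even for bounded noise a direct covariance argument loses a power of $\alpha$.

Qualitative relatives of our result occur in the theory of quasi-invariant cylindrical measures (Linde, 1977). Another is Pisier's (1980) theorem that a finite-dimensional space is close to Euclidean when it and its dual have bounded cotype 2 constants. We use neither.

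## 2 Spread and Overlap

Fix a norm $\|\cdot\|$ on $\mathbf R^n$, with dual norm $\|\cdot\|_*$. Its distance $d$ is the least number for which some Euclidean norm satisfies

$$\|u\|\le|u|\le d\,\|u\|. \tag{2}$$

We use coordinates in which $|\cdot|$ is the standard norm, so that $|a|\le\|a\|_*$. For $l_p^n$ one has $d=n^{|1/2-1/p|}$. Throughout, $0<\alpha<1/2$, and $M$ is an absolute constant that may change between occurrences.

A *problem* consists of a nonempty convex subset $X$ of a real vector space, a linear map $K$ into $\mathbf R^n$, and a linear functional $L$. Its modulus of continuity is

$$\omega(\epsilon)=\sup\{L(x-x'):\ x,x'\in X,\ \|K(x-x')\|\le\epsilon\}.$$

The minimax recovery error is $E^*(\epsilon)=\omega(2\epsilon)/2$, attained by the midpoint of the feasible values of $L$. Put $E^*=E^*(1)$. Convexity gives

$$E^*(t)\le tE^*,\qquad t\ge1. \tag{3}$$

For random $z$ we use Donoho's three criteria. Let $C_N^*$ be the infimum of those $\chi$ for which some estimate, possibly randomized, satisfies

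$$P\{|\hat L(y)-L(x)|\le\chi\}\ge1-\alpha\quad\text{for all }x\in X.$$

Let $C_A^*$ be the same infimum over affine estimates. Let $\Lambda_N^*$ and $R_N^*$ be the minimax mean absolute error and mean squared error among all estimates.

Two features of the noise will matter. The *spread* $s_\alpha(a)$ is the least half-length of a closed interval containing $\langle a,z\rangle$ with probability at least $1-\alpha$. The *overlap* $\mathrm{ov}(u)$ is one minus the total variation distance between $z$ and $z+u$. The following standard facts are proved in section 9.

**Lemma 1**

*(a) If $\mathrm{ov}(u)>2\alpha$ whenever $\|u\|<2$, then $C_N^*\ge E^*$ in every problem.*

*(b) If $\epsilon>0$ and $E^*(\epsilon)<\infty$, some affine estimate $c+\langle a,y\rangle$ has absolute error at most*

$$E^*(\epsilon)-\epsilon\|a\|_*+|\langle a,z\rangle|$$

*for all $x\in X$. Hence $C_A^*\le E^*(\epsilon)$ if $P\{|\langle a,z\rangle|>\epsilon\|a\|_*\}\le\alpha$ for all $a$.*

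*(c) If $s_\alpha(a)\ge\|a\|_*$ for all $a$, then $C_A^*\ge E^*/2$ in every problem.*

*(d) In the unrestricted problem $X=\mathbf R^n$, $K=I$, $L=\langle a,\cdot\rangle$, we have $E^*=\|a\|_*$ and $C_N^*=s_\alpha(a)$.*

Parts (b) and (c) account for the stable pairing. Take the $l_p$ norm, $p\ge2$, and white symmetric stable noise of the conjugate index. Then $\langle a,z\rangle$ is distributed as $\|a\|_*z_1$. After scaling the noise, $E^*/2\le C_A^*\le E^*$ in every problem and every dimension.

## 3 Main Result

Once nonlinear estimates are admitted, only Euclidean norms survive. Let $\mathcal Z_q$ denote the standard normal $q$-quantile.

**Theorem 1** *Let $z$ be any random vector in $\mathbf R^n$, and let $0<\kappa\le1\le\lambda$.*

*(i) If $\kappa E^*\le C_N^*\le\lambda E^*$ in every problem, then*

$$d\le M\kappa^{-5}\lambda\log(1/\alpha).$$

*(ii) If the same inequalities hold with $\Lambda_N^*$ or $\sqrt{R_N^*}$ in place of $C_N^*$, then $d\le M\kappa^{-7}\lambda$.*

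*(iii) For every norm, some Gaussian noise satisfies the hypothesis of (i) with $\kappa=1$ and $\lambda=d\,\mathcal Z_{1-\alpha/2}/\mathcal Z_{1-\alpha}$. Some Gaussian noise satisfies both hypotheses of (ii) with $\kappa=1/4$ and $\lambda=3d/2$.*

The upper inequality is needed only for unrestricted problems, and the lower one only for segments. The following result links the two.

**Theorem 2** *Let $\lambda\ge1$ and $\delta,\eta\in(0,1/4]$. Suppose that $s_\alpha(a)\le\lambda\|a\|_*$ for all $a$, and that*

$$d\ \ge\ \frac{M\lambda}{\delta\eta^3}\,\log\frac1{\alpha\delta\eta}. \tag{4}$$

*Then there are a vector $u$ with $\|u\|\le1$ and a randomized estimate $\hat\theta\in[-1,1]$, based on $y=\theta u+z$, such that*

$$P\{|\hat\theta-\theta|>2\delta\}\le(1-\delta/2+8\eta)\,\alpha\qquad\text{for all }|\theta|\le1 .$$

In this one-parameter problem the opponent can cancel the signal entirely, so $E^*=1$. The random noise cannot hide it. Both theorems are proved in section 7.

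## 4 Affine Estimates and Hardest Subproblems

Suppose the spreads of linear statistics are described by a non-Euclidean norm. Then affine estimates lose nearly the whole factor $d$.

**Corollary 1** *Suppose $\|a\|_*\le s_\alpha(a)\le s_{\alpha/2}(a)\le\lambda\|a\|_*$ for all $a$. Then in some 1-dimensional problem $C_A^*\ge1/2$, while*

$$C_N^*\le M\lambda\,\frac{\log(d/\alpha)}{d}.$$

Indeed, let $\delta$ be a large absolute multiple of $\lambda\log(d/\alpha)/d$. If $\delta\le1/4$, apply Theorem 2 at level $\alpha/2$ with $\eta=1/8$, and use Lemma 1(c). If $\delta>1/4$, the problem with $u=0$ will do.

Donoho's method compares the best affine estimate for the full problem with the best nonlinear estimate for a hardest segment. We can now describe the noises for which this comparison always succeeds.

**Corollary 2** *Let $z$ have a density and let $\mu\ge1$. Suppose that in every problem*

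$$C_A^*(X)\le\mu\sup_{x,x'\in X}C_N^*([x,x']). \tag{5}$$

*Then there is a Euclidean norm whose recovery error $E_2^*$ satisfies, in every problem,*

$$\frac1{2\mu}E_2^*\le C_N^*\le C_A^*\le M\mu^7\log(1/\alpha)\,E_2^*.$$

**Proof.** Define $\|u\|=\sup\{\langle a,u\rangle:s_\alpha(a)\le1\}$. This is a norm, since tightness and absolute continuity keep $s_\alpha$ bounded above and below on the unit sphere. Clearly $\|a\|_*\le s_\alpha(a)$.

Consider a segment $\{x_0+\theta h:|\theta|\le1\}$ in $X$. We may use a constant estimate, or solve for $\theta$ in a statistic $\langle a,y\rangle$ with $s_\alpha(a)\le1$. So the difficulty of the segment is at most

$$|L(h)|\min(1,1/\|Kh\|)\le E^*.$$

With (5) and Lemma 1(c), this gives $E^*/(2\mu)\le C_N^*\le C_A^*\le\mu E^*$. Theorem 1 yields $d\le M\mu^6\log(1/\alpha)$. Finally, (2) and (3) give $E_2^*\le E^*\le dE_2^*$. Q.E.D.

By Theorem 1(iii), such a noise has the same confidence lengths as a Gaussian noise, up to factors depending only on $\mu$ and $\alpha$.

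## 5 Asymptotics as $\alpha\to0$

Some dependence on $\alpha$ is necessary in Theorem 1. Let $B$ be the unit ball, and let $z$ be uniform on $\lambda B$; Hardt and Talwar (2010) use noise of a similar shape. If $\|u\|<2$, the set $\lambda B\cap(\lambda B+u)$ contains a ball of radius greater than $\lambda-1$. Hence $\mathrm{ov}(u)>(1-1/\lambda)^n$, and Lemma 1 gives

$$E^*\le C_N^*\le\lambda E^*\qquad\text{with}\qquad\lambda=1+\frac{n}{\log(1/(2\alpha))}.$$

So every norm can be imitated once $\log(1/\alpha)$ is of order $n$. Some can be imitated much sooner.

**Theorem 3** *Let $n$ be a power of $2$, and let $\alpha=\frac1{10}\exp(-3\sqrt{n\log 2n})$. There are a norm on $\mathbf R^n$ with $d\ge\sqrt n$ and a noise such that*

$$E^*\le C_N^*\le C_A^*\le34\,E^*$$

*in every problem.*

Thus the factor $\log(1/\alpha)$ in Theorem 1(i) cannot be replaced by one of smaller order than

$$\log(1/\alpha)\big/\sqrt{\log\log(1/\alpha)}.$$

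The proof is in section 9.

## 6 An Uncertainty Principle

We begin with a known optimality condition for (2); compare Lewis (1979). It is proved in section 9.

**Lemma 2** *There are symmetric, finitely supported random vectors $b$ and $v$ with*

$$|b|=|v|=1,\qquad\|b\|=1/d,\qquad\|v\|_*=1,\qquad E\,bb^T=E\,vv^T .$$

The directions $b$ are those in which the opponent can move farthest. The functionals $v$ are those he can disturb least. The next lemma is the central step. It says that a function cannot be both nearly invariant along $b$ and localized along $v$. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of complex $L_2(\mathbf R^n)$.

**Lemma 3** *Let $b,v$ be finitely supported random unit vectors with $E\,bb^T=E\,vv^T$. For $s>0$ and $\|\psi\|_2=1$, put*

$$\xi^2=E\|\psi(\cdot+sb)-\psi\|_2^2,\qquad\zeta^2=E\|(e^{i\langle v,\cdot\rangle/(2s)}-1)\psi\|_2^2 .$$

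*Then $\max(\xi,\zeta)>1/5$.*

**Proof.** Take $b$ and $v$ independent. Choose coordinates diagonalizing their common second moment matrix, and let $\sigma_l$ be its positive eigenvalues. Define

$$\mathcal T(h)=E\Big[h(b,v)\sum_l b_lv_l/\sigma_l\Big].$$

Then $\mathcal T(\langle b,v\rangle)=\sum_l\sigma_l=1$.

The variables $b_l/\sqrt{\sigma_l}$ are orthonormal, and so are the $v_l/\sqrt{\sigma_l}$. For functions $f,g$ with values in a Hilbert space, the Cauchy–Schwarz and Bessel inequalities therefore give the case $j=0$ of

$$\big|\mathcal T\big(\langle b,v\rangle^j\,(f(b),g(v))\big)\big|\le\big(E\|f(b)\|^2\,E\|g(v)\|^2\big)^{1/2}. \tag{6}$$

The general case follows on replacing $f$ by $b^{\otimes j}\otimes f$ and $g$ by $v^{\otimes j}\otimes g$. This use of tensor powers is familiar from Krivine's (1979) proof of Grothendieck's inequality.

Let $U$ be translation by $sb$, and $V$ multiplication by $e^{i\langle v,\cdot\rangle/(2s)}$. These unitary operators obey the Weyl relation $UV=e^{i\langle b,v\rangle/2}VU$. Since $UV-VU$ is also the commutator of $U-I$ and $V-I$,

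$$(e^{i\langle b,v\rangle/2}-1)(U\psi,V^*\psi)=((V-I)\psi,(U^*-I)\psi)-((U-I)\psi,(V^*-I)\psi).$$

Apply $\mathcal T$ to both sides. By (6), the right side contributes at most $2\xi\zeta$ in modulus.

On the left, expand the exponential. By (6), the terms of degree at least two contribute at most $e^{1/2}-3/2<0.15$. For the linear term write

$$(U\psi,V^*\psi)=1+((U-I)\psi,\psi)+(U\psi,(V^*-I)\psi).$$

By (6) again, that term has modulus at least $(1-\xi-\zeta)/2$. Hence

$$(1-\xi-\zeta)/2-0.15\le2\xi\zeta .$$

If $\xi,\zeta\le1/5$, this would give $0.15\le0.08$. Q.E.D.

From now on $b$ and $v$ are as in Lemma 2. Define

$$W(T)=\big\{w\in\mathbf R^n:\ P\{|\langle v,w\rangle|>T\}\le1/200\big\}.$$

Since $\|v\|_*=1$,

$$w\in W(T),\quad\|w'\|\le r\quad\Longrightarrow\quad w+w'\in W(T+r). \tag{7}$$

A distribution confined to $W(T)$ is easily distinguished from its translate by a random walk.

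**Lemma 4** *Let $u=(d/k)(b_1+\dots+b_k)$, where the $b_j$ are independent copies of $b$, so that $\|u\|\le1$. Let $f\ge0$ vanish outside $W(T)$, with $\int f\le1$. If $4k(T+2)/d\le|t|\le2$, then*

$$E\int\sqrt{f(w)f(w+tu)}\,dw\le\rho^k,\qquad\rho=49/50.$$

**Proof.** Put $s=|t|d/k\ge4(T+2)$ and $Q\psi=E\,\psi(\cdot+sb)$. The operator $Q$ is self-adjoint because $b$ is symmetric.

If a unit vector $\psi$ is supported in $W(T+2)$, then in Lemma 3

$$\zeta^2\le\frac1{64}+\frac4{200}<\frac1{25}.$$

Hence $2-2(Q\psi,\psi)=\xi^2>1/25$, so $(Q\psi,\psi)\le\rho$. Also $|(Q\psi,\psi)|\le(Q|\psi|,|\psi|)$. The compression of $Q$ to $L_2(W(T+2))$ therefore has norm at most $\rho$.

The quantity to be bounded is $(Q^k\sqrt f,\sqrt f)$. Every partial sum $s(b_1+\dots+b_j)$, $j\le k$, has norm at most $2$. By (7), every $Q^j\sqrt f$ is supported in $W(T+2)$. So $Q$ may be replaced by its compression at each step. Q.E.D.

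It remains to put the noise inside a translate of $W(T)$, while losing hardly more than probability $\alpha$. The argument, given in section 9, is in the spirit of Nikishin's (1970) factorization theorem.

**Lemma 5** *Let $\eta\in(0,1/4]$. There is a finitely supported random vector $a$, depending only on $\eta$ and the law of $v$, with the following property. For any random vector $z$ and any $\lambda>0$, put*

$$m(a)=\min_cP\{|\langle a,z\rangle-c|>\lambda\|a\|_*\},$$

*the probability being over $z$ alone. Then some $z_0\in\mathbf R^n$ satisfies*

$$P\{z-z_0\notin W(M_0\lambda\eta^{-3})\}\le(1+4\eta)\,E\,m(a),$$

*where $M_0\ge1$ is an absolute constant.*

## 7 Proof of Theorems 1 and 2

We prove Theorem 2 first.

The statistician begins by adding independent $N(0,\sigma^2I)$ noise, with $\sigma=\lambda\sqrt{\alpha\eta}$. Since $|a|\le\|a\|_*$, Chebyshev's inequality shows that the total noise has spread at most $2\lambda\|a\|_*$ at error probability $(1+\eta)\alpha$. He then subtracts the vector $z_0$ of Lemma 5. The resulting data are $\tilde y=\theta u+\tilde z$, where $\tilde z$ has a density $f$ and

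$$P\{\tilde z\notin W(T)\}\le(1+4\eta)(1+\eta)\alpha\le(1+6\eta)\alpha,\qquad T=2M_0\lambda\eta^{-3}. \tag{8}$$

None of this depends on $u$, which we now choose. Let $f_0=f\,1_{W(T+2)}$, and put

$$k=\Big\lfloor\frac{\delta d}{4(T+4)}\Big\rfloor,\qquad N=\Big\lceil\frac d{\sigma\alpha\eta}\Big\rceil,\qquad\Theta=\{j/N:|j|\le N\}.$$

Write $D=\delta\eta^3d/\lambda$. Then $k+1$ is at least an absolute multiple of $D$, while $4N/(\alpha\eta)\le8D(\alpha\delta\eta)^{-6}$. So if the constant in (4) is large enough,

$$k\ge1,\qquad1/N\le\delta,\qquad4N\rho^k\le\alpha\eta .$$

There are at most $4N$ differences $t\in\Theta-\Theta$ with $|t|\ge\delta$. Lemma 4, with $T+2$ in place of $T$, applies to each of them. We may therefore fix a realization of $u$ for which

$$\sum_t\int\sqrt{f_0(w)f_0(w+tu)}\,dw\le\alpha\eta. \tag{9}$$

Define the estimate as follows. If $\tilde y\in W(T+1)$, let $\hat\theta$ maximize $f_0(\tilde y-\theta'u)$ over $\theta'\in\Theta$. Otherwise draw $\hat\theta$ uniformly from $[-1,1]$.

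Suppose first that $\theta\in\Theta$. If $\tilde y\in W(T+1)$, then $\tilde z\in W(T+2)$ by (7). An error exceeding $\delta$ then requires $f_0(\tilde z+tu)\ge f_0(\tilde z)$ for one of the differences $t$. By (9), errors of this kind have total probability at most $\alpha\eta$.

If $\tilde y\notin W(T+1)$, then $\tilde z\notin W(T)$. The uniform guess falls within $\delta$ of $\theta$ with probability at least $\delta/2$. Using (8), we obtain

$$P\{|\hat\theta-\theta|>\delta\}\le(1+6\eta)(1-\delta/2)\alpha+\alpha\eta\le(1-\delta/2+7\eta)\alpha .$$

A general $\theta$ lies within $1/N\le\delta$ of $\Theta$. Because of the added Gaussian noise, rounding $\theta$ changes the law of $\tilde y$ by at most $|u|/(N\sigma)\le\alpha\eta$ in total variation. This proves Theorem 2.

We turn to Theorem 1. Set $\delta=\kappa/4$ and $\eta=\delta/16$, so that the error probability in Theorem 2 is at most $\alpha$.

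*Part (i).* Lemma 1(d) gives $s_\alpha(a)\le\lambda\|a\|_*$. If (4) held, Theorem 2 would provide a problem with $E^*=1$ and $C_N^*\le\kappa/2$, contrary to hypothesis. So (4) fails, and

$$d\le M\lambda\kappa^{-4}\log\frac{256}{\alpha\kappa^2}\le M\lambda\kappa^{-5}\log(1/\alpha).$$

*Part (ii).* Either hypothesis implies both $\Lambda_N^*\le\lambda E^*$ and $\sqrt{R_N^*}\ge\kappa E^*$. Take $\alpha=\kappa^2/8$. Markov's inequality and Lemma 1(d) give $s_\alpha(a)\le(\lambda/\alpha)\|a\|_*$. If (4) held with $\lambda/\alpha$ in place of $\lambda$, there would be a problem with $E^*=1$ and

$$R_N^*\le\kappa^2/4+4\alpha<\kappa^2.$$

So it fails, and $d\le M\lambda\kappa^{-7}$.

*Part (iii).* Let $z$ be $N(0,\sigma^2I)$ with $\sigma=d/\mathcal Z_{1-\alpha}$. If $\|u\|<2$, then $|u|<2d$, and so $\mathrm{ov}(u)>2\alpha$. Also $|\langle a,z\rangle|\le\mathcal Z_{1-\alpha/2}\sigma\|a\|_*$ with probability at least $1-\alpha$. Lemma 1(a), (b) and (3) give the first claim.

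For the second take $\alpha=1/4$, so that $1\le\sigma\le3d/2$. Markov's inequality gives $\Lambda_N^*\ge C_N^*/4\ge E^*/4$. The estimate of Lemma 1(b) with $\epsilon=\sigma$ gives $\sqrt{R_N^*}\le E^*(\sigma)\le\sigma E^*$. Q.E.D.

## 8 Discussion

### 8.1 Other Experiments

One might try to imitate a norm by signal-dependent noise, or by data of some quite different kind. This does not help, provided the lower bound is to come from two-point comparisons as in Lemma 1(a).

**Theorem 4** *Let $p_x(y)$, $x\in\mathbf R^n$, be jointly measurable probability densities with respect to a $\sigma$-finite measure on any sample space. Let $\lambda\ge1$, and suppose that:*

1. *$\int\min(p_x,p_{x'})\ge2\alpha$ whenever $\|x-x'\|\le2$.*
2. *Every functional $\langle a,x\rangle$ has a $1-\alpha$ confidence interval of half-length $\lambda\|a\|_*$, valid for all $x\in\mathbf R^n$.*

*Then $d\le M\lambda\log(1/\alpha)$.*

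**Proof.** Take $\eta=1/8$, $T=M_0\lambda\eta^{-3}$ and $k=\lfloor d/(2(T+4))\rfloor$. We may assume $k\ge1$. Let $u$ be the random vector of Lemma 4.

For any probability density $f$, let $m_f(a)$ be the quantity in Lemma 5. Translate $f$ so that $z_0=0$. Split the following integral at $W(T)$, and use (7) and Lemma 4 for $f1_{W(T+2)}$. This gives

$$E\int\min\{f(x),f(x+2u)\}\,dx\le\tfrac32E\,m_f(a)+\rho^k. \tag{10}$$

Apply (10) to the posterior density under the prior $\pi=N(0,\tau^2I)$, and average over $y$. By condition 2, the right side averages to at most $3\alpha/2+\rho^k$. By condition 1, the left side averages to at least

$$2\alpha\,E\int\min\{\pi(x),\pi(x+2u)\}\,dx,$$

which tends to $2\alpha$ as $\tau\to\infty$. Thus $\rho^k\ge\alpha/2$, and the bound follows. Q.E.D.

### 8.2 What Is Not Settled

The powers of $\kappa$ in Theorem 1 and of $\mu$ in Corollary 2 have not been optimized. Theorems 1 and 3 leave a gap of order $\sqrt{\log\log(1/\alpha)}$. Our results concern a noise that must serve for all convex problems at once. They do not exclude a correspondence for one particular class $X$.

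## 9 Proofs

### 9.1 Proof of Lemma 1

(a) Suppose $\|K(x-x')\|<2$ and $L(x-x')>2\chi$. No interval of half-length $\chi$ covers both values of $L$. The two probabilities of missing therefore sum to at least the overlap, which exceeds $2\alpha$. By convexity, requiring strict inequality in the definition of $\omega(2)$ does not change the supremum.

(b) This is the existence of affine optimal algorithms; see Micchelli and Rivlin (1977) and Sukharev (1986). The function

$$\phi(w)=\sup\{L(h):h\in X-X,\ \|Kh-w\|\le2\epsilon\}$$

is concave and finite near $0$. Let $a$ be a supergradient there. For $h\in X-X$ and $\|e\|\le2\epsilon$,

$$L(h)\le\omega(2\epsilon)+\langle a,Kh+e\rangle.$$

Minimizing over $e$ shows that $L(x)-\langle a,Kx\rangle$ varies over $X$ by at most $\omega(2\epsilon)-2\epsilon\|a\|_*$. Take $c$ to be the midpoint of its range.

(c) An affine estimate has error $\beta(x)+\langle a,z\rangle$, with $\beta$ nonrandom. If half-length $\chi$ suffices, then $\|a\|_*\le s_\alpha(a)\le\chi$. The coverage events for $x$ and $x'$ each have probability above $1/2$, so they intersect. Hence $|\beta(x)-\beta(x')|\le2\chi$. If $\|K(x-x')\|\le2$, it follows that $L(x-x')\le2\chi+2\|a\|_*\le4\chi$.

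(d) Only $C_N^*\ge s_\alpha(a)$ needs proof. Let $x$ be $N(0,\tau^2I)$, independent of $z$. As $\tau\to\infty$, the total variation distance between $(x+z,z)$ and $(x,z)$ tends to zero. The error of any estimate is

$$[\hat L(y)-\langle a,y\rangle]+\langle a,z\rangle,$$

and replacing $y$ by $x$ makes the bracket independent of $z$. So a valid half-length $\chi$ satisfies $\sup_cP\{|\langle a,z\rangle-c|\le\chi\}\ge1-\alpha$. The supremum is attained, by upper semicontinuity and tightness.

### 9.2 Proof of Lemma 2

Among invertible matrices $S$, the product

$$\max_{\|u\|\le1}|Su|\cdot\max_{\|a\|_*\le1}|S^{-T}a|$$

is minimized at $S=I$, where its factors equal $d$ and $1$. Consider the compact sets

$$\{bb^T:|b|=1,\ \|b\|=1/d\},\qquad\{vv^T:|v|=\|v\|_*=1\}.$$

Suppose their convex hulls were disjoint. All these matrices have trace one, so separation would give a symmetric $H$ with $\langle Hb,b\rangle<0<\langle Hv,v\rangle$ for all such $b$ and $v$. By compactness, $S=I+tH$ would decrease both factors for small $t>0$. This is impossible.

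A common point of the hulls gives the required finitely supported laws. Independent random signs make them symmetric.

### 9.3 Proof of Lemma 5

Let $J=\lceil200\log(2/\eta^2)\rceil$ and $N=\lceil2/\eta^2\rceil$. Put $a=\sum_{j\le J}t_jv_j$, where the $v_j$ are copies of $v$, the $t_j$ are uniform on $\{1/N,\dots,1\}$, and all are independent. Then $\|a\|_*\le J$. Let $T=4JN\lambda$, which is at most $M_0\lambda\eta^{-3}$.

Fix $w\notin W(T)$. Except with probability $\eta^2/2$, some $j$ has $|\langle v_j,w\rangle|>T$. Given all the other variables, at most one value of that $t_j$ makes $|\langle a,w\rangle|\le2J\lambda$. Therefore

$$P\{|\langle a,w\rangle|\le2\lambda\|a\|_*\}\le\eta^2. \tag{11}$$

Let $G_a$ be a slab attaining the minimum in $m(a)$, and put $\bar m=E\,m(a)$. Call two points *far* if their difference lies outside $W(T)$. Let $z'$ be a copy of $z$, with $a,z,z'$ independent, and let $p$ be the probability that $z$ and $z'$ are far. By (11),

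$$P\{z,z'\text{ are far and both lie in }G_a\}\le\eta^2p .$$

Hence $p\le2\bar m+\eta^2p$.

Given $a$, choose $z_0$ independently of $z$ as follows. If $P\{z\in G_a\}\ge\eta$, draw it from the law of $z$ conditioned on $G_a$. The conditional probability that $z$ and $z_0$ are far is then at most

$$m(a)+\eta^{-1}P\{z,z'\text{ are far and both lie in }G_a\mid a\}.$$

Otherwise take $z_0=0$, and bound that probability by $1\le m(a)/(1-\eta)$. Averaging over $a$ gives

$$P\{z,z_0\text{ are far}\}\le\frac{\bar m}{1-\eta}+\frac{2\eta\bar m}{1-\eta^2}\le(1+4\eta)\bar m .$$

Some fixed value of $z_0$ does at least as well.

### 9.4 Proof of Theorem 3

Let $B_p$ be the unit ball of $l_p^n$. Let $H$ be the symmetric orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$, and put $r=(n\log2n)^{1/4}$. Take the norm with unit ball

$$B=(\sqrt n\,B_1+rB_2)\cap HB_\infty ,$$

so that $\sqrt n\,B_1\subset B\subset HB_\infty$.

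*The distance.* Suppose $\|u\|^2\le u^TSu\le d^2\|u\|^2$ for all $u$. Testing on the vectors $\sqrt n\,e_j$ gives $\operatorname{tr}S\le d^2$. Testing on the columns of $H$ gives $\operatorname{tr}S\ge n$. Thus $d\ge\sqrt n$.

*The noise.* We use Maurey's sampling argument. Every point of $\sqrt n\,B_1$ is the mean of a random vertex. An average of $\lceil n/r^2\rceil$ independent such vertices has mean squared distance at most $r^2$ from that point. So these averages form a Euclidean $r$-net $\mathcal N\subset\sqrt n\,B_1$, with at most $(2n)^{2n/r^2}=e^{2r^2}$ points. Put

$$z=2w+8Hq.$$

Here $w$ is uniform on $\mathcal N\cup\{0\}$, the coordinates of $q$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and all are independent.

*The lower bound.* Write any $u\in B$ as $u_0+u_1$, with $u_0\in\mathcal N$ and $|u_1|\le2r$. Then $\|Hu_1\|_\infty\le2$. For $|t|\le1/2$, the Hellinger affinity between $q_1$ and $q_1+t$ is at least $1-\pi^2t^2/8\ge e^{-2t^2}$. So $q$ and $q+Hu_1/4$ have affinity at least $e^{-r^2/2}$, and hence overlap at least $e^{-r^2}/2$.

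Compare the component $w=u_0$ of $z$ with the component $w=0$ of $z+2u$. This gives

$$\mathrm{ov}(2u)\ge\frac{e^{-r^2}}{2(1+e^{2r^2})}\ge\tfrac14e^{-3r^2}>2\alpha .$$

By Lemma 1(a), $C_N^*\ge E^*$.

*The upper bound.* By the formula for the support function of an intersection, every $a$ splits as $a_1+a_2$ with

$$r|a_1|+\|Ha_2\|_1\le\|a\|_* .$$

We always have $|\langle a,w\rangle|\le\|a\|_*$ and $|\langle a_2,Hq\rangle|\le\|Ha_2\|_1$. By Hoeffding's inequality, $|\langle a_1,Hq\rangle|\le4r|a_1|$ except with probability $2e^{-8r^2}\le\alpha$. Thus $|\langle a,z\rangle|\le34\|a\|_*$ with probability at least $1-\alpha$. Lemma 1(b) and (3) give $C_A^*\le34E^*$. Q.E.D.
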